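# A Competitive Analysis of Backprompting with Pass-Rate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A code assistant that is told how many tests its last attempt passed can use that number to improve its next attempt. Menet, Hersche, Krause, and Rahimi (2026) model this loop, called backprompting, as Thompson sampling, and bound its regret against the correct program. We ask how it compares with the best policy that has the same prior and receives the same pass rates. For suites of $m$ input-output tests, we prove that the competitive ratio over all priors and horizons is
$$\Theta\big(m^2/\log\log m\big).$$
First, we show that Thompson sampling fails the suite at most $2m\,\mathrm{OPT}+8m^2$ times in expectation, where $\mathrm{OPT}$ is the optimal expected number of failures. Both terms are tight up to constants. Second, we show that a quadratic number of failures requires a task on which every policy needs $\Omega(\log\log m)$ submissions. A task built from a projective plane attains this limit, and on it no rule for selecting among sampled programs helps.

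## 1 Introduction

Code assistants commonly work in a loop: they write a program, run the tests, and try again with the results in context (Shinn et al., 2023; Olausson et al., 2024). Menet et al. (2026) argue that this loop approximates Thompson sampling, with the pass rate as the observed reward. They bound its regret after $T$ rounds by $\beta\sqrt{T\Gamma_T}+T\Delta$. Here $\beta$ grows with the number of actions, $\Gamma_T$ measures cumulative uncertainty, and $\Delta$ is an irreducible regret due to ambiguity that the tests cannot resolve.

Such a bound does not say whether a slow run is the fault of the task or of the sampler. A sampler submits only programs that might be correct, whereas a wrong program can be more informative. If the task is to return one of $m$ equally likely constants, the sampler tries them one at a time. A policy that returns different constants on different test inputs finds the answer by bisection. How large can this advantage be?

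For bandits with independent arms, Thompson sampling makes at most twice as many expected mistakes as any policy (Sellke and Valiant, 2026). For general correlated arms, no finite factor holds (Russo and Van Roy, 2018). Programs scored on a common suite are correlated arms, and to our knowledge no bound in terms of the suite size was known. We make three contributions.

(1) We bound the failures of Thompson sampling by $2m\,\mathrm{OPT}+8m^2$ for every prior (Theorem 3.1). The numbers of programs and of possible outputs do not enter.

(2) We construct a task on which every policy restricted to plausible programs fails $\Omega(m^2)$ times, although $O(\log\log m)$ submissions suffice (Theorem 4.1).

(3) We prove that no task gives a larger separation, up to a constant factor (Theorems 3.3 and 4.3). This holds at every horizon, including when the irreducible regret is positive.

## 2 Preliminaries

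**Notation.** We identify a set with its indicator vector, so that $|x\cap y|=\langle x,y\rangle$. Logarithms are natural unless a base is shown.

**Problem setting.** A suite consists of $m$ tests. Each runs the program on a fixed input and compares its output, which lies in a finite set $\mathbb A$, with an expected value. Let $\mathcal C$ be a finite set of programs, taken up to functional equivalence. The *profile* of a program $c$ is
$$\phi(c):=\{(j,\text{ output of }c\text{ on input }j):1\le j\le m\}.$$
We call its elements *assertions* and write $\mathcal X:=\phi(\mathcal C)$. Different programs may share a profile.

The correct program $c^*$ is drawn from a known prior $p$, and $x^*:=\phi(c^*)$ supplies the expected values. The reward is $r(c):=\mathbf 1_{c=c^*}$. A *task* is a choice of $\mathbb A,\mathcal C,\phi$, and $p$.

**Environment feedback.** In round $n$, a policy submits a program $c_n$ with profile $x_n$ and observes only the pass rate
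$$R(c_n)=\langle x_n,x^*\rangle/m.$$
In the terminology of Menet et al., this is the functional similarity $\mathrm{sim}^1(c_n,c^*)$ of the outputs on the suite. We call the integer $mR(c_n)$ the *score*. The history before round $n$ is $\mathcal H_n$. Thompson sampling (TS) draws $c_n$ from the posterior of $c^*$ given $\mathcal H_n$.

Let $\tau$ be the first round in which TS passes all tests. Let $\mathrm{OPT}$ be the least expected number of failed submissions before the first pass, over all policies.

**Definition 2.1 (Competitive ratio).** The regret of a policy $\pi$ is $\mathrm{Reg}_T(\pi):=\sum_{n=1}^T\mathbb P[c_n\ne c^*]$. The competitive ratio $\rho(m)$ is the least $\rho$ such that
$$\mathrm{Reg}_T(\mathrm{TS})\le\rho\cdot\mathrm{Reg}_T(\pi)$$
for every task with $m$ tests, every horizon $T$, and every policy $\pi$.

## 3 Guarantees for every prior

We give one bound for all tasks and a sharper one for tasks that can be solved in very few submissions. Proof sketches and full proofs are in Appendix C.

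### 3.1 Sampling is within a linear factor of optimal, up to a quadratic term

**Theorem 3.1 (Additive bound).** *For every task,*
$$\mathbb E[\tau-1]\le 2m\,\mathrm{OPT}+8m^2.$$

**Interpretation.** The first term reflects that a designed submission can try $m$ unrelated assertions at once. The second is the cost of not being told *which* tests passed. That cost does not grow with the difficulty of the task. The proof shows that, after discarding $4m^2$ rounds in expectation, the sampler never repeats a false assertion.

Following Menet et al., write the irreducible regret as one minus a collision probability:
$$\Delta:=1-\mathbb E[\kappa(x^*)],\qquad \kappa(x):=\textstyle\sum_c\mathbb P[c^*=c\mid x^*=x]^2.$$

**Corollary 3.2 (Regret and reward curve).** *Let $C:=2m\,\mathrm{OPT}+8m^2$. For all $T$ and $n$, Thompson sampling satisfies*
$$\mathrm{Reg}_T(\mathrm{TS})\le C+T\Delta,\qquad 0\le 1-\Delta-\mathbb E[r(c_n)]\le C/n.$$

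**Interpretation.** In this setting, the learnable part of the regret is controlled by $m$ and $\mathrm{OPT}$ alone. The tested and untested behavior of the target need not be independent.

### 3.2 Tasks solvable in few submissions are subquadratic

**Theorem 3.3 (Few submissions).** *Suppose some policy almost surely fails at most $\ell\ge1$ times before passing, and that $m^{(2/3)^\ell}\ge3$. Then*
$$\mathbb E[\tau]\le 9(\ell+1)^2\,m^{2-2(2/3)^\ell}.$$

**Interpretation.** If a single score can identify the target, the sampler needs $O(m^{2/3})$ rounds. The exponent approaches $2$ geometrically in $\ell$, so quadratic cost requires $\ell=\Omega(\log\log m)$.

## 4 Limits of sampling and selection

### 4.1 A projective plane separates sampling from probing

Call a policy *plausible* if it submits only programs of positive prior probability. This includes TS combined with any post-generation selection rule, such as those unified by Menet et al.

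**Theorem 4.1 (Hard tasks).** *For all $m\ge257$ and $k\ge1$, there is a task with a uniform prior on*
$$N\ge 2^{-17}\,m^{2-5\cdot2^{-k}}$$
*programs such that every plausible policy fails at least $(N-1)/2$ times in expectation, while some policy always identifies $c^*$ after at most $7k$ submissions.*

The task is to invert an unknown affine map over a finite field. Any two candidates agree on equally many tests, so a wrong candidate rules out only itself. Designed submissions double the number of known bits of the map every seven rounds.

**Proposition 4.2 (Linear term).** *For all $m,K\ge1$, there is a task on which every plausible policy fails at least $(Km-1)/2$ times in expectation. On this task, some policy identifies $c^*$ after at most $K+\lceil\log_2m\rceil$ submissions, and after at most $(K+1)/2+\lceil\log_2m\rceil$ on average.*

**Interpretation.** Both terms of Theorem 3.1 are necessary. Consider the worst case of $\mathbb E[\tau]$ over tasks solvable with at most $\ell$ failures, as $m$ grows. For fixed $\ell\ge7$, it is $m^{2-2^{-\Theta(\ell)}}$. For $\ell\ge7\lceil\log_2\log_2m\rceil$, it is $\Theta(m^2+m\ell)$.

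### 4.2 The competitive ratio is nearly quadratic

**Theorem 4.3 (Competitive ratio).** *We have $\rho(m)=\Theta(m^2/\log\log m)$. Explicitly, for $m\ge257$,*
$$\frac{2^{-22}m^2-1}{14\lceil\log_2\log_2m\rceil}\;\le\;\rho(m)\;\le\;\frac{36\,m^2}{\log\log m}+4m+6.$$

For comparison, part of the proof also covers two other kinds of feedback. In each case, TS and its competitor receive the same kind.

**Proposition 4.4 (Other feedback).** *If the harness reports which tests passed, the competitive ratio lies in $[m,2m+2]$. If it reports only whether all tests passed, the ratio is at most $4$.*

| The harness reports | Competitive ratio |
|---|---|
| whether all tests passed | $\Theta(1)$ |
| how many tests passed | $\Theta(m^2/\log\log m)$ |
| which tests passed | $\Theta(m)$ |

*Table 1: The pass rate is intermediate in information but leaves the largest gap between sampling and optimal play.*

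## 5 Conclusion

We determined, up to a constant factor, how far exact backprompting can fall behind the best use of the same pass rates. On tasks with $\mathrm{OPT}\ge m$, it fails the suite at most $10m$ times as often as necessary. The largest gap, of order $m^2/\log\log m$, occurs on tasks that a few designed submissions solve. Better selection among plausible programs cannot close this gap. An assistant can close it only by submitting programs it knows to be wrong.

## A Limitations

Our results concern exact posterior sampling, and we report no experiments. The suite is fixed and its expected values are correct. This corresponds to the oracle-test setting of Menet et al., with incomplete suites allowed. Their self-generated tests are not covered. We measure regret in correctness and do not determine the ratio for regret measured in pass rate. The hard tasks are algebraic and the constants are far apart, so Theorem 4.3 describes an asymptotic worst case.

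## B Related work

**Competitive analysis of Thompson sampling.** Guha and Munagala (2014) proved a factor of two for mistakes with two independent arms, and Sellke and Valiant (2026) proved it for any number. We use their criterion. Russo and Van Roy (2018) give correlated examples in which TS is slow because it avoids informative but suboptimal actions. Proposition 4.2 is of that kind. With all-or-nothing feedback, $\mathbb E[\tau]$ equals the stationary cost of move-to-front search, which Chung et al. (1988) show is within $\pi/2$ of optimal. The first row of Table 1 is thus essentially known.

**Query learning.** Pass-rate feedback is black-peg Mastermind (Chvátal, 1983; Martinsson and Su, 2024). Those works study the query complexity of the full code space, whereas we compare two policies under an arbitrary prior. Angluin and Dohrn (2017) and Braverman et al. (2026) exploit the symmetry between guess and target when learning from counterexamples. The latter also consider the first point at which two hypotheses diverge in a decision tree. Lemma C.3 uses both devices, although our sampler receives no counterexample.

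**Linear algebra and set systems.** Lemma C.1 is Bessel's inequality, used in the spirit of eluder arguments (Russo and Van Roy, 2013). Deza (1974) proved that more than $m^2-m+1$ sets of size $m$ with equal pairwise intersection sizes form a sunflower. Projective planes show this is tight. His theorem motivated Lemma C.2, which treats adaptive sequences with varying intersection sizes. The submissions in Lemma C.5 are modeled on the point-line grids of Elekes (2002).

## C Proofs

### C.1 Discussion of assumptions

**Equality tests.** Each test accepts exactly one output. This makes the score an inner product of two profiles.

**Available programs.** The upper bounds hold for any $\mathcal C$. In the lower bounds, $\mathcal C$ consists of all lookup tables on the test inputs, and $\mathbb A$ contains a symbol $\bot$ that no target returns.

**Deterministic competitors.** A randomized policy is a mixture of deterministic ones, so it suffices to compare TS with deterministic policies.

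### C.2 Proof sketches

**Theorem 3.1.** Call an assertion popular once its posterior probability has reached $1/2$. Outside $O(m^2)$ rounds, the true assertions of the sample are exactly the popular true ones. Among the remaining rounds, consistency with earlier scores prevents a false assertion from recurring. By symmetry, half of all failures contain a false assertion that the competitor also submits.

**Theorem 3.3.** A linear predictor estimates the sample's score against each of the competitor's submissions, and large errors are rare. Profiles without large errors follow only a few branches of the competitor's decision tree, so sample and target often coincide.

**Theorem 4.1.** Once the leading bits of a line are known, one submission can be made to meet the line in a number of points that encodes further bits.

**Theorem 4.3.** We split the targets according to whether the competitor fails more than $\log\log m$ times, and apply one upper bound to each part.

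### C.3 Main results

Throughout, $c_n$ and $x_n$ refer to TS. Given $\mathcal H_n$, the programs $c_n$ and $c^*$ are independent and identically distributed. In particular, almost surely,
$$\langle x_i,x_n\rangle=\langle x_i,x^*\rangle\qquad(i<n).\tag{1}$$
Hence a failing profile is never repeated, $\tau\le|\mathcal X|$, and $x_n=x^*$ exactly when $n\ge\tau$.

For $G\subseteq\mathcal X$, write $p(G):=\mathbb P[x^*\in G]$ and $\gamma_n:=\mathbb P[x^*\in G\mid\mathcal H_n]$. Define
$$M(G):=\sum_{n\ge1}\mathbb P[x_n,x^*\in G,\ n<\tau],\qquad S(G):=\sum_{n\ge1}\mathbb P[x_n,x^*\in G,\ n\le\tau].$$
Then $S(G)=M(G)+p(G)$. The event $\{n\le\tau\}$ is determined by $\mathcal H_n$, so $S(G)=\mathbb E\sum_{n\le\tau}\gamma_n^2$. For disjoint $G$ and $G'$, this gives
$$S(G\cup G')\le2S(G)+2S(G').\tag{2}$$

For a deterministic competitor $\pi$, let $g_j(x)$ be the profile of its $j$th submission when the target has profile $x$. Let $f(x)$ be its number of failures before the first pass.

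**Proof of Theorem 3.1.** Let $G$ be the support of $x^*$. For any $\pi$ with $\mathbb E[f(x^*)]<\infty$, Lemma C.3 gives
$$\mathbb E[\tau-1]=M(G)\le2m\,\mathbb E[f(x^*)]+8m^2.$$
Minimize over $\pi$. ∎

**Proof of Corollary 3.2.** The history depends on $c^*$ only through $x^*$. Given $\mathcal H_n$ and $x_n=x^*=x$, the programs $c_n$ and $c^*$ are therefore independent draws from the prior conditioned on profile $x$. Thus $\mathbb E[r(c_n)]=\mathbb E[\kappa(x^*)\mathbf 1_{n\ge\tau}]$, and
$$0\le1-\Delta-\mathbb E[r(c_n)]=\mathbb E[\kappa(x^*)\mathbf 1_{n<\tau}]\le\mathbb P[\tau-1\ge n].$$
By Theorem 3.1, the right side sums to at most $C$. By Markov's inequality, it is at most $C/n$. ∎

**Proof of Theorem 3.3.** Apply Lemma C.4 to the support $G$ of $x^*$, for which $S(G)=\mathbb E[\tau]$. ∎

**Proof of Theorem 4.1.** Let $q=2^d$ be the largest power of two below $m$, so that $q\ge m/2$ and $d\ge8$. Let $\mathbb F$ be the field with $q$ elements, with basis $1,\omega,\dots,\omega^{d-1}$ over $\mathbb F_2$. Define
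$$U_\alpha:=\operatorname{span}\{\omega^i:0\le i<d-\alpha\},\qquad V_s:=\operatorname{span}\{\omega^i:0\le i<s\}.$$
*Knowing $\alpha$ bits* of $u\in\mathbb F$ means knowing the coset $u+U_\alpha$. For $\alpha\ge d$, this determines $u$. Comparing degrees shows that
$$\xi\varepsilon\in U_{\alpha-s}\qquad\text{for }\xi\in V_s,\ \varepsilon\in U_\alpha,\ \alpha\ge s.\tag{3}$$

*The programs.* For $a\ne0$ and $b\in\mathbb F$, define $c_{a,b}$ as follows. There is one test for each $y\in\mathbb F$, on which it returns the solution $\xi$ of $a\xi+b=y$. On one further test it returns $a$. On the remaining $m-q-1$ tests it returns $0$.

Two distinct such programs agree on exactly one of the first $q+1$ tests. If their slopes are equal, they agree only on the slope test. Otherwise, they agree only at the height $y$ where their lines cross.

*The prior.* Let $\Sigma:=\{s\in\{2,4,8,\dots\}:3s<d\}$. Call a slope $a$ *good* if
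$$a\xi\notin U_{2s}\qquad\text{for all }s\in\Sigma\text{ and all nonzero }\xi\in V_s.\tag{4}$$
Good slopes are nonzero. At most $\sum_{s\in\Sigma}2^s\,2^{d-2s}\le q/3$ slopes are not good.

Let $s_0$ be the $k$th largest element of $\Sigma$, or $2$ if $|\Sigma|<k$. Choose a coset of $U_{4s_0}$ containing the most good slopes. Let the prior be uniform over the $c_{a,b}$ with $a$ good and in this coset, and with $b\in U_{3s_0}$. Their number satisfies $N\ge\frac23q^2\,2^{-7s_0}$. Either $s_0=2$ or $s_0\le2^{1-k}d/3$, so $2^{7s_0}\le2^{14}m^{5\cdot2^{-k}}$. The stated bound on $N$ follows.

*Plausible policies.* Every wrong plausible submission receives the same score. Once the policy's randomness is fixed, it therefore follows a fixed list until it succeeds. The target is uniform, so the policy fails at least $(N-1)/2$ times in expectation.

*The fast policy.* The policy runs one stage for each $s\in\Sigma$ with $s\ge s_0$, in increasing order. At the start of stage $s$, it knows $4s$ bits of $a$ and $3s$ bits of $b$. This holds for $s_0$ by the choice of prior. We show that seven submissions double both counts.

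First, for $\alpha=4s,5s,6s,7s$ in turn, we pass from $\alpha$ to $\alpha+s$ bits of $a$. There is nothing to do if $\alpha\ge d$. Otherwise, write $a=\hat a+\varepsilon$ with $\hat a$ known and $\varepsilon\in U_\alpha$, and put $\xi_0:=\omega^{\alpha-2s}$. Multiplication by $\xi_0$ shifts the coefficients of $\varepsilon$ up by $\alpha-2s$ places, so $\varepsilon\xi_0\in U_{2s}$. Hence the policy knows $2s$ bits of
$$u:=a\xi_0+b=\hat a\xi_0+\varepsilon\xi_0+b.$$
By Lemma C.5 with $\beta=2s$, one submission yields $3s$ bits of $u$. Since $3s$ bits of $b$ are known, this gives $3s$ bits of $\varepsilon\xi_0$. Shifting back gives $\alpha+s$ bits of $\varepsilon$, and thus of $a$.

Second, with $8s$ bits of $a$ known, apply Lemma C.5 with $\xi_0=0$ and $\beta=3s,4s,5s$ in turn. This yields $6s$ bits of $b$.

There are at most $k$ stages. The last satisfies $6s\ge d$, so it determines $a$ and $b$. ∎

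**Proof of Proposition 4.2.** Let the prior be uniform on $Km$ constant programs. A wrong constant scores $0$, so the bound for plausible policies follows as above.

For the fast policy, split the constants into $K$ blocks of size $m$. For each block in turn, submit a program that returns its $m$ constants on the $m$ tests. The score is $1$ for the target's block and $0$ otherwise. Then bisect that block in $\lceil\log_2m\rceil$ submissions, returning $\bot$ on unused tests. ∎

**Proof of Theorem 4.3.** *Lower bound.* Take $k=\lceil\log_2\log_2m\rceil$ in Theorem 4.1. Then $m^{5\cdot2^{-k}}\le2^5$, so $N\ge2^{-22}m^2$. At horizon $T=N$, the regret of TS is $(N-1)/2$, and that of the fast policy is at most $7k$.

*Upper bound.* Fix $T$ and $\pi$, and put $B:=\mathrm{Reg}_T(\pi)$. A submission that fails the suite is incorrect, so
$$\mathbb E[\min(f(x^*),T)]\le B.\tag{5}$$
Let $\ell:=\lfloor\log\log m\rfloor\ge1$. Split $G:=\{x:f(x)<T\}$ into $G_0,G_1,G_2$, according to whether $f=0$, $1\le f\le\ell$, or $f>\ell$. The set $G_0$ consists of a single profile. Every round $n\le T$ with $c_n\ne c^*$ falls into at least one of four cases.

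(a) *The profiles $x_n$ and $x^*$ are equal.* Let $D_n$ be the set of target programs on which the $n$th submission of $\pi$ is incorrect. The competitor acts identically on targets with equal profiles, so $c_n$ or $c^*$ lies in $D_n$. Both have law $p$. These rounds contribute at most $2\sum_{n\le T}\mathbb P[c^*\in D_n]=2B$.

(b) *At least one of $x_n,x^*$ lies outside $G$.* By (5), these rounds contribute at most $2T(1-p(G))\le2B$.

(c) *Exactly one of $x_n,x^*$ lies in $G_0$.* By symmetry, these rounds contribute at most $2\sum_n\mathbb P[x_n\in G_0,\ x^*\notin G_0]$. A failing profile is never repeated, so this is at most $2(1-p(G_0))\le2B$.

(d) *The profiles differ and both lie in $G_1\cup G_2$.* By (2), these rounds contribute at most $2S(G_1)+2S(G_2)$.

By (5), $p(G_2)\le B/(\ell+1)$. Lemma C.3 therefore gives
$$S(G_2)\le2mB+(8m^2+1)\,p(G_2)\le2mB+\frac{9m^2B}{\ell+1}.$$

For $G_1$, note that $(2/3)^\ell\ge e^{-\ell/2}\ge(\log m)^{-1/2}$. Hence $m^{(2/3)^\ell}\ge e^{\sqrt{\log m}}\ge3$, and Lemma C.4 applies. Moreover,
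$$2\sqrt{\log m}\ge2e^{\ell/2}\ge\ell+2\ge3\log(\ell+1),$$
so $m^{2(2/3)^\ell}\ge(\ell+1)^3$. Since $p(G_1)\le B$, we obtain $S(G_1)\le9m^2B/(\ell+1)$.

The four cases sum to at most $\big(6+4m+36m^2/(\ell+1)\big)B$, and $\ell+1>\log\log m$. ∎

**Proof of Proposition 4.4.** If the harness reports which tests passed, then $x_i\cap x_n=x_i\cap x^*$ for all $i<n$. The sets $x_n\setminus x^*$ are then pairwise disjoint over all rounds. The proof of Lemma C.3 thus gives $M(G)\le2m\,\mathbb E[f(x^*)\mathbf 1_{x^*\in G}]$ for $G=\{f<T\}$. By (5), this term and case (b) together contribute at most $2mB$. Case (a) adds $2B$.

The lower bound follows from Proposition 4.2 as $K\to\infty$, since a wrong constant fails every test and so rules out only itself. All-or-nothing feedback is the case of a single test with outputs in $\mathbb A^m$. ∎

### C.4 Lemmas

Let $z_n$ be the orthogonal projection of $x^*$ onto $\operatorname{span}(x_1,\dots,x_{n-1})$, with $z_1=0$. The earlier profiles and their scores determine $z_n$, so it is a function of $\mathcal H_n$.

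**Lemma C.1 (Orthogonal residuals).** *Almost surely, for all vectors $g$ simultaneously,*
$$\sum_{n\ge1}\langle g,x_n-z_n\rangle^2\le m\|g\|^2.$$

*Proof.* By (1), $z_n$ is also the projection of $x_n$ onto the same span. The vectors $x_n-z_n$ are therefore the Gram–Schmidt residuals of $x_1,x_2,\dots$. They are pairwise orthogonal, with squared norms at most $\|x_n\|^2=m$. Apply Bessel's inequality. ∎

For the next lemma, fix $G\subseteq\mathcal X$. For an assertion $w$, let $\mu_n(w):=\mathbb P[w\in x^*\mid\mathcal H_n,\ x^*\in G]$, taken to be $0$ if $\gamma_n=0$. Define the increasing sets
$$W_n:=\{w:\mu_i(w)\ge1/2\text{ for some }i\le n\}.$$
A round with $x_n,x^*\in G$ is *regular* if $x_n\cap x^*=W_n\cap x^*$, and *irregular* otherwise. Other rounds receive neither label.

**Lemma C.2 (Regular rounds).** *The sets $x_n\setminus x^*$ are pairwise disjoint over the regular rounds. The expected number of irregular rounds is at most $4m^2p(G)$.*

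*Proof.* If $i<n$ are regular, then
$$x_i\cap x^*=W_i\cap x^*\subseteq W_n\cap x^*\subseteq x_n.$$
Thus $x_i\cap x^*\subseteq x_i\cap x_n$. By (1), these two sets have the same size, so they are equal. Hence $x_n$ contains no element of $x_i\setminus x^*$, which proves the first claim.

For the second claim, fix an assertion $w$. Write
$$\mu_n:=\mu_n(w),\qquad p_w:=\mathbb P[x^*\in G,\ w\in x^*],\qquad Q_n:=(x_n(w)-z_n(w))^2.$$
Lemma C.1, applied to a coordinate vector, gives $\sum_nQ_n\le m$. Given $\mathcal H_n$ and $x_n\in G$, the coordinate $x_n(w)$ is Bernoulli with mean $\mu_n$. Mean squared error is at least variance, so
$$\mathbb E[Q_n\mid\mathcal H_n]\ge\gamma_n\mu_n(1-\mu_n).\tag{6}$$
Also, $Q_n$ is independent of $x^*$ given $\mathcal H_n$. In an irregular round, some $w\in x^*$ lies in $x_n\setminus W_n$ or in $W_n\setminus x_n$. We count both kinds of round for our fixed $w$.

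*First kind.* The conditional probability that $x_n,x^*\in G$ and $w\in(x^*\cap x_n)\setminus W_n$ is $\mathbf 1_{w\notin W_n}\gamma_n^2\mu_n^2$. If $w\notin W_n$, then $\mu_n<1/2$. By (6), this probability is therefore at most
$$2\gamma_n\mu_n\cdot\gamma_n\mu_n(1-\mu_n)\le2\,\mathbb E[\mathbf 1_{x^*\in G,\,w\in x^*}\,Q_n\mid\mathcal H_n].$$
Taking expectations and summing over $n$ gives at most $2mp_w$.

*Second kind.* Let $\sigma$ be the first $n$ with $\mu_n\ge1/2$. The conditional probability that $x_n,x^*\in G$ and $w\in(x^*\cap W_n)\setminus x_n$ is
$$\mathbf 1_{\sigma\le n}\,\gamma_n^2\mu_n(1-\mu_n)\le\mathbb E[\mathbf 1_{x^*\in G,\,\sigma\le n}\,Q_n\mid\mathcal H_n].$$
The expected total is at most $m\,\mathbb P[x^*\in G,\ \sigma<\infty]$. This is at most $2mp_w$, because
$$\mathbb P[x^*\in G,\ \sigma<\infty]=\sum_n\mathbb E[\mathbf 1_{\sigma=n}\gamma_n]\le2\sum_n\mathbb E[\mathbf 1_{\sigma=n}\gamma_n\mu_n]\le2p_w.$$

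Every profile has $m$ assertions, so $\sum_w4mp_w=4m^2p(G)$. ∎

**Lemma C.3 (Charging).** *If $f$ is finite on $G$, then*
$$M(G)\le2m\,\mathbb E[f(x^*)\mathbf 1_{x^*\in G}]+8m^2p(G).$$

*Proof.* Take distinct $x,y\in G$ and run $\pi$ on both targets. Its submissions coincide up to and including the first one whose profile $g$ satisfies $g\cap x\ne g\cap y$. Such a submission occurs by round $\min(f(x),f(y))+1$.

Among the assertions of $g$ that lie in exactly one of $x$ and $y$, let $w(x,y)$ be the one with the least test index. This definition is symmetric in $x$ and $y$. Say that $x$ *beats* $y$ if $w(x,y)\in x$. Exactly one of the two beats the other. Since $x_n$ and $x^*$ are exchangeable,
$$M(G)=2\,\mathbb E\,\#\{n:x_n,x^*\in G,\ x_n\text{ beats }x^*\}.$$

If $x_n$ beats $x^*$, then $w(x_n,x^*)\in x_n\setminus x^*$. This assertion also belongs to one of the $f(x^*)$ failed submissions of $\pi$ on $x^*$. Those submissions contain at most $mf(x^*)$ assertions in total. By Lemma C.2, each occurs in $x_n\setminus x^*$ for at most one regular round.

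The count above is therefore at most $mf(x^*)\mathbf 1_{x^*\in G}$ plus the number of irregular rounds. Lemma C.2 bounds the expectation of the latter. ∎

**Lemma C.4 (Shallow competitors).** *If $f\le\ell$ on $G$ and $m^{(2/3)^\ell}\ge3$, then*
$$S(G)\le9(\ell+1)^2\,m^{2-2(2/3)^\ell}\,p(G).$$

*Proof.* We may assume that $\pi$ repeats its submission after passing, so that $g_{\ell+1}(x)=x$ on $G$. Put $\Lambda:=m^{2(2/3)^\ell}/9\ge1$ and $K_0:=1$. For $1\le j\le\ell$, define
$$\theta_j:=\sqrt{\Lambda K_{j-1}}\ge1,\qquad K_j:=3\theta_jK_{j-1}.$$
Then $9\Lambda K_j=(9\Lambda K_{j-1})^{3/2}$, and hence $9\Lambda K_\ell=(9\Lambda)^{(3/2)^\ell}=m^2$.

Fix a round $n$. The *level* of $x\in G$ is the least $j\le\ell$ with
$$|\langle g_j(x),x-z_n\rangle|>\theta_j,$$
or $\ell+1$ if there is none. The *type* of a profile $x$ of level $j$ is its sequence of scores $\langle g_i(x),x\rangle$ for $i<j$. The type determines $g_j(x)$.

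There are at most $K_{j-1}$ types of level $j$. Indeed, for $i<j$, the first $i-1$ scores determine $g_i$, and the next score is an integer within $\theta_i$ of $\langle g_i,z_n\rangle$. This leaves at most $2\theta_i+1\le3\theta_i$ values.

Let $\lambda_{n,j}$ be the conditional probability, given $\mathcal H_n$, that $x^*$ lies in $G$ and has level $j$. Then $\sum_j\lambda_{n,j}=\gamma_n$. Let $E_{n,j}$ be the event that $n\le\tau$ and that $x_n,x^*\in G$ both have level $j$ and the same type. Applying Cauchy–Schwarz over levels and then over types gives
$$\mathbf 1_{n\le\tau}\gamma_n^2\le(\ell+1)\sum_{j=1}^{\ell+1}\mathbf 1_{n\le\tau}\lambda_{n,j}^2\le(\ell+1)\sum_{j=1}^{\ell+1}K_{j-1}\,\mathbb P[E_{n,j}\mid\mathcal H_n].\tag{7}$$

For $j\le\ell$, the event $E_{n,j}$ implies $g_j(x_n)=g_j(x^*)$, and therefore $|\langle g_j(x^*),x_n-z_n\rangle|>\theta_j$. The vector $g_j(x^*)$ does not depend on $n$ and has squared norm $m$. By Lemma C.1, this happens in at most $m^2/\theta_j^2$ rounds. Thus $\sum_n\mathbb P[E_{n,j}]\le p(G)\,m^2/\theta_j^2$.

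The event $E_{n,\ell+1}$ implies $x_n=g_{\ell+1}(x_n)=g_{\ell+1}(x^*)=x^*$, and therefore $n=\tau$. Thus $\sum_n\mathbb P[E_{n,\ell+1}]\le p(G)$.

Taking expectations in (7) and summing over $n$ yields
$$S(G)\le(\ell+1)\,p(G)\Big(\sum_{j=1}^{\ell}\frac{K_{j-1}m^2}{\theta_j^2}+K_\ell\Big)\le(\ell+1)^2\,\frac{m^2}{\Lambda}\,p(G).\qquad∎$$

**Lemma C.5 (Reading bits).** *In the construction for Theorem 4.1, let $s\in\Sigma$, $\beta\ge2s$, and $\xi_0\in\mathbb F$. Suppose the policy knows $\beta+2s$ bits of the good slope $a$ and $\beta$ bits of $u:=a\xi_0+b$. Then one submission reveals $\beta+s$ bits of $u$.*

*Proof.* List the cosets of $U_{\beta+s}$ inside the known coset $u+U_\beta$ as $u_j+U_{\beta+s}$, for $1\le j\le J$. Here $J\le2^s$. Let $j^*$ index the coset containing $u$. Choose distinct $\xi_1,\dots,\xi_J\in V_s$, and set
$$Y_i:=\bigcup_{j=i}^{J}\big(a\xi_i+u_j+U_{\beta+s}\big)\qquad(1\le i\le J).$$
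By (3), the known bits of $a$ determine $a\xi_i+U_{\beta+s}$, so the policy can compute each $Y_i$. Moreover, $Y_i\subseteq a\xi_i+u+U_{2s}$. By (4), these cosets are distinct, so the sets $Y_i$ are pairwise disjoint.

Submit the program that returns $\xi_0+\xi_i$ on every test $y\in Y_i$, and $\bot$ on all other tests. It passes the test $y\in Y_i$ exactly when
$$y=a(\xi_0+\xi_i)+b=a\xi_i+u.$$
This element belongs to $Y_i$ exactly when $i\le j^*$. The score therefore equals $j^*$, which identifies $u+U_{\beta+s}$. ∎
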